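\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\yy}{\mathtt{y}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\vv}{\mathtt{v}}
\newcommand{\CC}{\mathtt{C}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ZZ}{\mathcal{Z}}
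\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\zb}{\bar{\zeta}}

\title{Exact quantiles for the norm of a sum of independent random vectors
and the location of the phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deviation bounds for the norm of a high dimensional random vector $\xiv$ usually have a
Gaussian part and a heavier part, separated by a phase transition. This paper determines
the true quantiles on both sides of the transition and across it. Let $\xiv$ be any sum
of independent centered vectors of norm at most $w$, in any dimension. For large $\xx$,
the upper $\ex^{-\xx}$-quantile of $\|\xiv\|^2-\E\|\xiv\|^2$ equals
$\sup_{\yy\le\xx}\{G(\xx-\yy)+\MM(\yy)\}$, up to a factor arbitrarily close to one and a
remainder of order $w^2\xx$. Here $G$ is a Gaussian quantile function given by a
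log-determinant, and $\MM$ is a mean field term of Cram\'er type. The remainder has the
optimal order and is smaller by the factor $\xx$ than the last term of Bernstein-type
bounds. For Bernoulli vector sums with bounded logits, the result gives the largest zone
in which chi-squared quantiles are correct for all designs with small leverage. For
Pearson's statistic with $p$ cells and $n$ observations, it gives a first order
transition at $\xx^{3/2}=3n\log^2(p^2/n)/(16\sqrt p)$.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 60F10. Secondary 60E15, 62E17

\tableofcontents

\section{Introduction}

For a centered Gaussian vector $\xiv$ in $\R^p$, the fluctuations of $\|\xiv\|^2$ are
governed by the spectrum of $B=\Var(\xiv)$. With $\pp=\tr B$, $\vv^2=\tr B^2$ and
$\lambda=\|B\|$, the inequality of Laurent and Massart \cite{LM} reads
\begin{equation}\label{LM}
 \P\bigl(\|\xiv\|^2-\pp>2\vv\sqrt{\xx}+2\lambda\xx\bigr)\le\ex^{-\xx}.
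\end{equation}
Spokoiny \cite{Sp1} asked how much of this survives if the Laplace transform of $\xiv$
obeys a Gaussian bound only on a ball of radius $\mathtt g$. His quantile bound has the
form \eqref{LM}, with a variance proxy in place of $B$, up to a level
$\xx_c\le\mathtt g^2/4$. At that level it undergoes a phase transition to a heavier
regime. A principal example is a sum of independent Bernoulli vectors of size $w$, for
which the proxy is $2B$ and, after standardization, $\mathtt g\asymp1/w$.

That transition is a feature of an upper bound. We ask what the quantiles of $\|\xiv\|$
actually do: how long they stay Gaussian with the true covariance, where they stop, and
what they equal afterwards.

Three groups of results bear on this question. The first consists of inequalities. For
independent summands of norm at most $w$, the bound of Gin\'e, Lata{\l}a and Zinn
\cite{GLZ} and Bernstein's inequality control the deviation $\|\xiv\|^2-\pp$ by a
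multiple of
\begin{equation}\label{GLZ}
 \vv\sqrt\xx+\lambda\xx+w\sqrt{\pp\xx}+w^2\xx^2 .
\end{equation}
Refinements of Bennett type are in \cite{HWZ,Ja}, and the Frobenius loss is studied in
\cite{PNS}. The two-sided estimates for chaoses in \cite{La,Me} hold up to constant
factors. The sharp constants of \cite{HKZ,Sk} concern sub-gaussian vectors and refer to
the variance proxy. The second group is Gaussian approximation \cite{FK,Sp2,Zh}, which
by its nature stops before the transition. The third is Cram\'er's theorem and its mean
field extensions \cite{CD,El,Au}. These need $\xx$ to dominate a complexity term, so they
apply once the Gaussian fluctuations have become negligible.

We give one formula which covers both regimes and the zone between them. Let $z^2(\xx)$ be
the upper $\ex^{-\xx}$-quantile of $\|\xiv\|^2$. Theorem~\ref{Tmain} states that
\begin{equation}\label{intro}
 z^2(\xx)-\pp\;\approx\;\sup_{0\le\yy\le\xx}\bigl\{G(\xx-\yy)+\MM(\yy)\bigr\},
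\end{equation}
with an arbitrarily small relative error and a remainder $O(w^2\xx)$. The level $\xx$ is
an entropy budget. The part $\xx-\yy$ inflates the covariance of $\xiv$ at the Gaussian
price, and the part $\yy$ changes the laws of the individual summands. Nothing is assumed
about the dimension, the spectrum of $B$, or the laws of the summands beyond the bound
$w$. The phase transition occurs where the optimal $\yy$ leaves zero.

A similar competition between a Gaussian bulk and a localized event is known from
A.~V.~Nagaev's theorem on scalar sums with stretched exponential tails \cite{Na}, and from
the large deviations of the top eigenvalue of a Wigner matrix \cite{CDG}. Our proof uses
the control representation of rare events \cite{DE}, a sequential coupling in the manner
of Marton \cite{Ma}, and the classical linear-quadratic feedback which solves the Gaussian
problem. The new step is to select, separately for each path, the feedback which is
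orthogonal to the rest of the control. The entropy and the squared norm then both split
into two additive parts.

Section~\ref{Smain} contains the general results and their proofs. Section~\ref{SBern}
treats Bernoulli vector sums. Section~\ref{Siid} treats i.i.d.\ sums, including the
Frobenius loss and Pearson's statistic. Appendices~\ref{AG} and~\ref{AE} collect facts
about the Gaussian term and about entropy.

\section{Deviation quantiles for bounded summands}\label{Smain}

Let $\xiv=X_1+\dots+X_n$ in $\R^p$. The only assumption is the following.

\begin{description}
\item[$\boldsymbol{(w)}$] \emph{The $X_i$ are independent, $\E X_i=0$, and
$\|X_i\|\le w$ almost surely.}
\end{description}

Write $P_i$ for the law of $X_i$, and set $B_i=\Var(X_i)$, $B=\sum_iB_i$, $\pp=\tr B$.
The eigenvalues of $B$ are $\lambda=\lambda_1\ge\lambda_2\ge\dots$, continued by zeros.
We study
\[
 z^2(\xx)=\inf\bigl\{r\colon\P(\|\xiv\|^2>r)\le\ex^{-\xx}\bigr\}.
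\]
The letter $\CC$ stands for absolute constants and $\CC_\eps$ for constants depending on
$\eps$ only. All statements come first, and their proofs close the section.

\subsection{Main results}

For a family $f=(f_i)_{i\le n}$ of functions of $\uv\in\R^p$, abbreviate
$\int f=\sum_i\int f_i\,dP_i$ and $\|f\|_2^2=\int f^2$. A \emph{tilt} is a family
$D=(D_i)$ in which $D_i$ is a probability density with respect to $P_i$. With
$\ell(t)=t\log t-t+1$ and $q_i(\uv)=\|\uv\|^2-\tr B_i$, put
\[
 H(D)=\int\ell(D),\qquad s(D)=\int\uv\,(D-1),\qquad L(D)=\int q\,(D-1).
\]
These are the relative entropy of the tilted product measure, the shift of $\E\xiv$, and
the shift of $\E\sum_i\|X_i\|^2$. The \emph{mean field term} is
\begin{equation}\label{Mdef}
 \MM(\yy)=\sup\bigl\{\|s(D)\|^2+L(D)\colon H(D)\le\yy\bigr\}.
\end{equation}

Next fix an accuracy $\eps\in(0,1/10]$ and a level $\xx$, and let
$k=\lceil\eps^2\xx\rceil$. Let $\Pi$ multiply an eigenvector of $B$ by
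$\sqrt{\lambda_k/\lambda_j}$ if its eigenvalue $\lambda_j$ exceeds $\lambda_k$, and by one
otherwise. Set $A_i=\Pi B_i\Pi$ and $A=\sum_iA_i$. Thus $A$ is $B$ with its eigenvalues
capped at $\lambda_k$. The \emph{Gaussian term} is
\begin{equation}\label{Gdef}
\begin{aligned}
 G(t)&=\inf_{0<\mu<1/\lambda_k}\frac{2\{t+\psi(\mu)\}}{\mu},\\
 \psi(\mu)&=-\frac12\log\det(\Id-\mu A)+\frac12\sum_i\log\det(\Id-\mu A_i).
\end{aligned}
\end{equation}
The first determinant is the one in the Chernoff bound for a Gaussian vector. The others
remove the diagonal terms $\|X_i\|^2$, which are counted in $\MM$. Finally, define
\[
 \ZZ(\xx)=\sup_{0\le\yy\le\xx}\bigl\{G(\xx-\yy)+\MM(\yy)\bigr\}.
\]

\begin{theorem}\label{Tmain}
Assume $(w)$. For every $\eps\in(0,1/10]$ and every $\xx\ge\CC_\eps$,
\begin{equation}\label{main}
 \bigl|z^2(\xx)-\pp-\ZZ(\xx)\bigr|\le\CC\,\eps\,\ZZ(\xx)+\CC_\eps\,w^2\xx .
\end{equation}
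\end{theorem}

The order of the remainder cannot be improved. If $X_i=\pm w\,e_i$ for an orthonormal
basis $(e_i)$ and $k\le p$, then $\|\xiv\|^2$ is constant while $\ZZ(\xx)\ge2w^2\xx$. The
cap on the eigenvalues is also needed. A few leading directions can be pushed beyond their
own Gaussian range, and their contribution must then be left to $\MM$. A scalar Rademacher
sum at a level $\xx\asymp n$ already shows this. We do not track the dependence of
$\CC_\eps$ on $\eps$.

By Lemma~\ref{LG}, the remainder is negligible as soon as
$w^2\ll\lambda_k+\sqrt{c_2/\xx}$, where $c_2=\sum_{i\ne j}\tr(A_iA_j)$. For a standardized
i.i.d.\ sum with $w^2\asymp p/n$, this covers all $\xx=O(p)$ if $p=o(n)$, and all
$\xx\ll n^2/p$ if $p\gtrsim n$.

If one accepts a larger remainder, the answer depends only on the function
$\phi(u)=\log\E\exp\langle u,\xiv\rangle$. Define
\[
 \sigma(\yy)=\sup_{\|e\|=1}\ \inf_{c>0}\frac{\yy+\phi(ce)}{c},
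\]
the largest Chernoff quantile of a one-dimensional projection of $\xiv$. Let $G_0$ be given
by \eqref{Gdef} with $\psi_0(\mu)=-\frac12\log\det(\Id-\mu A)-\frac\mu2\tr A$ in place of
$\psi$.

\begin{theorem}\label{TLap}
Assume $(w)$ and let
$\ZZ_0(\xx)=\sup_{0\le\yy\le\xx}\{G_0(\xx-\yy)+\sigma^2(\yy)\}$. For $\xx\ge\CC_\eps$,
\[
 \bigl|z^2(\xx)-\pp-\ZZ_0(\xx)\bigr|
 \le\CC\,\eps\,\ZZ_0(\xx)+\CC_\eps\bigl(w\sqrt{\pp\xx}+w^2\xx\bigr).
\]
\end{theorem}

For a standardized sum the parameter $\eps$ disappears. Denote by $\chi_p$ the Chernoff
quantile function of a centered chi-squared variable:
\begin{equation}\label{chi}
 \chi_p(t)=p\,a,\qquad\text{where } a\ge0 \text{ solves }\ \frac p2\{a-\log(1+a)\}=t.
\end{equation}

\begin{corollary}\label{Cstd}
Consider any sequence of sums satisfying $(w)$ with $B=\Id_p$, $w\to0$ and
$\xx\to\infty$. If $\xx=O(p)$, then
\[
 z^2(\xx)-p\ \sim\ \sup_{0\le\yy\le\xx}\bigl\{\chi_p(\xx-\yy)+\sigma^2(\yy)\bigr\}.
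\]
If $\xx/p\to\infty$, then $z^2(\xx)=(1+o(1))\,\sigma^2(\xx)+o(\xx)$.
\end{corollary}

The last consequence merges \eqref{LM} with Bennett's inequality, keeping the true
covariance and the leading constants of both. Let $h(t)=\ell(1+t)$ and
$\beta(\yy)=(\lambda/w)\,h^{-1}(w^2\yy/\lambda)$.

\begin{corollary}\label{CBen}
Assume $(w)$. For $\eps>0$ and $\xx\ge\CC_\eps$, with probability at least $1-\ex^{-\xx}$,
\[
 \|\xiv\|^2-\pp\le(1+\eps)\max_{0\le\yy\le\xx}
 \bigl\{2\vv\sqrt{\xx-\yy}+2\lambda(\xx-\yy)+\beta^2(\yy)\bigr\}
 +\CC_\eps\bigl(w\sqrt{\pp\xx}+w^2\xx\bigr).
\]
\end{corollary}

Recall that $\beta(\yy)\le\sqrt{2\lambda\yy}+w\yy/3$. So if $w^2\pp\ll\vv^2$, the Gaussian
bound \eqref{LM} persists, up to a factor $1+o(1)$ in the deviation, for
$1\ll\xx\ll\max\{\lambda/w^2,(\vv/w^2)^{2/3}\}$. Pearson's statistic shows that the maximum
in Corollary~\ref{CBen} is attained; see Section~\ref{SPear}.

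\subsection{Proof of Theorem~\ref{Tmain}}

Fix $\eps$. It is enough to consider an arbitrary sequence of sums and levels such that
\begin{equation}\label{norm}
 \xx\to\infty,\qquad w\to0,\qquad\ZZ(\xx)\le\xx,
\end{equation}
and to show that, from some index on,
\begin{equation}\label{goal}
 |z^2(\xx)-\pp-\ZZ(\xx)|\le\CC\eps\xx .
\end{equation}
Indeed, there is then $\delta=\delta(\eps)>0$ such that \eqref{goal} holds whenever
$\xx\ge1/\delta$, $w^2\le\delta$ and $\ZZ(\xx)\le\xx$. The quantities $z^2$, $\pp$, $\ZZ$
and $w^2$ are homogeneous of degree two in the $X_i$. Dividing the $X_i$ by the square root
of $\max\{\ZZ(\xx)/\xx,\,w^2/\delta\}$ gives \eqref{main}.

From now on we assume \eqref{norm}, and all claims are meant from some index on. Constants
in $O(\cdot)$ may depend on $\eps$. Besides $o_P$ and $O_P$, we write $o_1(\xx)$ for a random
variable whose $L_1$-norm is $o(\xx)$. With $\VV(D,t)=\|s(D)\|^2+L(D)+G(t)$, we have
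\[
 \ZZ(\xx)=\sup\{\VV(D,t)\colon H(D)+t\le\xx\}.
\]

\begin{lemma}\label{Lnorm}
Under \eqref{norm} the following holds.
\begin{enumerate}
\item[(a)] $c_2\le\xx$ and $\lambda_k\le1$.
\item[(b)] If $|f|\le1$ and $\|f\|_2^2\le\xx$, then $|\int qf|\le2\xx$ and
$\|\int\uv f\|\le2\sqrt\xx$.
\item[(c)] $\int\min\{a^2,|a|\}\le4\xx$ for $a=q$ and for $a=\sqrt\xx\,\langle e,\uv\rangle$
with $\|e\|\le1$. In particular, $\|q\|_2^2\le4\xx$.
\item[(d)] $\lambda_1=o(\xx)$ and $0\le\pp-\tr A\le5k$.
\item[(e)] If $H(D)\le K\xx$ with $K\ge1$, then $|L(D)|+\|s(D)\|^2\le\CC K^2\xx$. If
$H(D)+t\le3\xx$ and $\alpha\in[0,1]$, then $D^{(\alpha)}=1+\alpha(D-1)$ satisfies
\[
 H(D^{(\alpha)})\le\alpha H(D),\qquad
 \VV(D^{(\alpha)},\alpha t)\ge\VV(D,t)-\CC(1-\alpha)\xx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) follows from $G(\xx)\le\xx$ and Lemma~\ref{LG}(c).

(b) Both tilts $1\pm\frac12(f_i-\int f_i\,dP_i)$ have entropy at most $\xx$. Hence
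$\frac14\|\int\uv f\|^2+\frac12|\int qf|\le\MM(\xx)\le\xx$.

(c) Let $f$ be $a$ clipped to $[-1,1]$, and let $Q=\int\min\{a^2,|a|\}$. Then $Q=\int af$
and $\|f\|_2^2\le Q$. If $Q>\xx$, apply (b) to $f\sqrt{\xx/Q}$ to get
$\sqrt{\xx Q}\le2\xx$. For the last claim note that $|q|\le w^2\le1$.

(d) For a leading eigenvector $e$ we have $|a|\le w\sqrt\xx$. So (c) gives
$\xx\lambda_1=\int a^2\le4\xx(1+w\sqrt\xx)$. Now let $\bar\lambda$ be the mean of
$\lambda_1,\dots,\lambda_k$, and let $e_1,\dots,e_k$ be the corresponding eigenvectors
(add null coordinates if $p<k$). Take $e=k^{-1/2}\sum_{j\le k}\pm e_j$. Then
$\int a^2=\xx\bar\lambda$, and averaging over the signs shows that
$\int a^4\le3\xx^2w^2\bar\lambda/k$ for some choice of them. Since
$a^2\le\min\{a^2,|a|\}+a^4$, we get $\bar\lambda(1-3w^2/\eps^2)\le4$. Finally,
$\pp-\tr A\le k\bar\lambda$.

(e) By \eqref{Young}, $|L(D)|\le H(D)+\|q\|_2^2\le(K+4)\xx$. Convexity of $\ell$ gives
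$H(D^{(\alpha)})\le\alpha H(D)$. With $\alpha=1/K$ this yields
$\|s(D)\|^2/K^2+L(D)/K\le\xx$, which proves the first claim. The last one follows because
$s$ and $L$ are linear in $D-1$, $G(\alpha t)\ge\alpha G(t)$, and $G(3\xx)\le3\xx$.
\end{proof}

\paragraph{Controlled sums.}
Put $\gamma=w^{1/4}$ and $\tau=w^{2/3}$. We generate vectors $X_1',\dots,X_n'$ one at a
time. Given the past $\FF_{i-1}$, the vector $X_i'$ has a density $D_i$ with respect to
$P_i$, and $D_i$ may depend on this past. We call $D$ a \emph{predictable tilt} and write
$\xiv'=\sum_iX_i'$. The quantities $H(D)$, $s(D)$ and $L(D)$ are now random.

Let $f_i=(D_i-1)\Ind(|D_i-1|\le\gamma)$ and $D_i^\circ=1+f_i-\int f_i\,dP_i$. By
\eqref{ell} and $\int(D_i-1)\,dP_i=0$,
\begin{equation}\label{Dcirc}
 |D^\circ-1|\le2\gamma,\qquad\|D^\circ-1\|_2^2\le3H(D),\qquad
 \int|D-D^\circ|\le6H(D)/\gamma .
\end{equation}
Together with $X_i'$ we draw $X_i^\circ$ with density $D_i^\circ$ by a maximal coupling,
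and $\FF_i$ records both vectors. Define
\[
 m_i=\E(X_i^\circ\mid\FF_{i-1}),\qquad\eta_i=X_i^\circ-m_i,\qquad d_i=X_i'-X_i^\circ .
\]
The $\eta_i$ are martingale differences with $\|\eta_i\|\le2w$. Since
$m_im_i^\top\le4\gamma^2B_i$,
\begin{equation}\label{cov}
 (1-3\gamma)B_i\le\Var(\eta_i\mid\FF_{i-1})\le(1+3\gamma)B_i .
\end{equation}
Therefore, for deterministic $M_i\ge0$ with $\max_i\|M_i\|=O(1)$ and
$\sum_i\tr(M_iB_i)=O(\xx)$,
\begin{equation}\label{LLN}
 \sum_i\langle\eta_i,M_i\eta_i\rangle=\sum_i\tr(M_iB_i)+o_1(\xx).
\end{equation}
Indeed, \eqref{cov} controls the compensator. The terms are nonnegative and $O(w^2)$, so
the martingale part has variance $O(w^2\xx)$.

\paragraph{The Gaussian feedback.}
Let $g(\mu)=2\psi'(\mu)$ and $J(\mu)=\mu\psi'(\mu)-\psi(\mu)$. By Lemma~\ref{LG}(c),
$G(J(\mu))=g(\mu)$. We use only the values
\[
 0\le\mu\le\mu_*=\min\bigl\{1/\eps,\ (1-\eps^2/40)/\lambda_k\bigr\}.
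\]
If $\mu_*<1/\eps$, then $\lambda_k\ge\eps/2\ge4w^2$, and Lemma~\ref{LG}(b) gives
$J(\mu_*)\ge\frac k8(\mu_*\lambda_k)^2/(1-\mu_*\lambda_k)\ge4\xx$. Thus
\begin{equation}\label{dich}
 \mu_*=1/\eps\qquad\text{or}\qquad J(\mu_*)\ge4\xx .
\end{equation}
Write $A_{>j}=\sum_{i>j}A_i$, and similarly for other partial sums. Define
\[
 R_j=(\Id-\mu A_{>j})^{-1},\qquad C_j=R_jA_jR_j .
\]
Then $\|R_j\|=O(1)$. All estimates below are uniform in the deterministic parameter
$\mu\in[0,\mu_*]$.

\begin{lemma}\label{LRic}
We have $\|\sum_jC_j\|=O(1)$ and $\sum_{i\ne j}\{\tr(A_iC_j)+\tr(C_iC_j)\}=O(\xx)$.
Further, $g'(\mu)=O(\xx)$ and
\begin{equation}\label{Riem}
 \sum_j\tr\{(R_j^2-\Id)A_j\}=g(\mu)+o(\xx),\qquad
 \frac{\mu^2}2\sum_j\tr(A_{>j}C_j)=J(\mu)+o(\xx).
\end{equation}
Finally, for any family $f$, the vectors $r_i=\int\Pi\uv f_i\,dP_i$ satisfy
\begin{equation}\label{tri}
 \sum_j\|C_j^{1/2}r_{\le j}\|^2+\sum_j\|C_j^{1/2}r_{>j}\|^2=O(\sqrt\xx)\,\|f\|_2^2 .
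\end{equation}
\end{lemma}

\begin{proof}
Operator convexity of the inverse gives $R_{j-1}-R_j\ge\mu C_j$. Summing over $j$, we get
$\sum_jC_j\le A(\Id-\mu A)^{-1}$, which is the first claim. Next, $C_j\le2A_j+2E_j$ with
$E_j=(R_j-\Id)A_j(R_j-\Id)$. Since $(R_j-\Id)^2\le O(1)A_{>j}$, we have
$\sum_j\tr E_j=O(c_2)=O(\xx)$. Hence
\[
 \sum_{i\ne j}\tr(A_iC_j)\le2c_2+2\|A\|\sum_j\tr E_j=O(\xx).
\]
The same step applied to $C_i$ bounds $\sum_{i\ne j}\tr(C_iC_j)$.

Put $\tilde c_m=m\sum_j\tr(A_{>j}^{m-1}A_j)$. The left-hand sides of \eqref{Riem} equal
$\sum_{m\ge2}\mu^{m-1}\tilde c_m$ and $\sum_{m\ge2}\frac{m-1}{2m}\mu^m\tilde c_m$. By
\eqref{series}, $g$ and $J$ are the same series with $c_m$ in place of $\tilde c_m$. As
$\mu_*(\lambda_k+w^2)$ stays bounded away from one, Lemma~\ref{LG}(a) yields both
\eqref{Riem} and the bound on $g'$.

For \eqref{tri}, write $r_i=A_i^{1/2}v_i$ with $\|v_i\|^2\le\int f_i^2\,dP_i$. Let $T$ be the
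block matrix with $T_{ji}=C_j^{1/2}A_i^{1/2}\Ind(i<j)$. For $i\le l$ we have
$(T^\top T)_{il}=A_i^{1/2}C_{>l}A_l^{1/2}$. Therefore
\[
 \|T\|^4\le\|T^\top T\|_{\Fr}^2\le2\sum_l\tr(A_{\le l}C_{>l}A_lC_{>l})
 \le2\|A\|\,\Bigl\|\sum_jC_j\Bigr\|\sum_l\tr(A_lC_{>l})=O(\xx).
\]
The blocks with $i>j$ are treated in the same way after reversing the order. The diagonal
blocks have norm $O(1)$.
\end{proof}

Now define
\[
 n_j=R_j\Pi\eta_j,\qquad N_i=\sum_{j\le i}n_j,\qquad
 \zeta_i(\uv)=\langle N_{i-1},\Pi\uv\rangle .
\]
Since $R_j=\Id+\mu A_{>j}R_j$,
\begin{equation}\label{Nid}
 N_n=\sum_i\Pi\eta_i+\mu\sum_iA_iN_{i-1}=\sum_i\Pi\eta_i+\mu\int\Pi\uv\,\zeta .
\end{equation}
So $N_n$ is the value which $\Pi\xiv'$ would take under the linear feedback
$D=1+\mu\zeta$. We also need a bounded version of $\zeta$. Let
$\zeta^>=\zeta\,\Ind(|\zeta|>\tau)$ and
$\zb_i=\zeta_i-\zeta_i^>+\int\zeta_i^>\,dP_i$. Then $|\zb|\le2\tau$ and
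$\int\zb_i\,dP_i=0$.

\begin{lemma}\label{Lzeta}
The following holds for any predictable tilt.
\begin{enumerate}
\item[(a)] $\int\ex^{|\zeta|/\gamma}\,\Ind(|\zeta|>\tau)=o_1(\xx)$ and
$\|\zeta-\zb\|_2^2=o_1(\xx)$.
\item[(b)] $\E\|\zeta\|_2^2=O(\xx)$ and $\mu^2\|\zeta\|_2^2/2=J(\mu)+o_1(\xx)$. The same is
true for $\zb$.
\item[(c)] If $a$ is deterministic and $\int\min\{a^2,|a|\}=O(\xx)$, then
$\int a\zb=o_1(\xx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $i$ and $\|\uv\|\le w$. Then $\zeta_i(\uv)$ is a sum of martingale differences of
size $O(w^2)$. Its predictable variance is at most the deterministic number
$V_i(\uv)=2\langle\Pi\uv,C_{<i}\Pi\uv\rangle=O(w^2)$. The inequality $\ex^t\le1+t+t^2$ for
$|t|\le1$ gives
\[
 \E\cosh(\zeta_i(\uv)/w)-1\le\exp(V_i(\uv)/w^2)-1=O(V_i(\uv)/w^2).
\]
By Lemma~\ref{LRic}, $\int V=O(\xx)$. Hence
$\E\int w^2\{\cosh(\zeta/w)-1\}=O(\xx)$. Uniformly in $|t|>\tau$ we have
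$\ex^{|t|/\gamma}=o(w^2)\{\cosh(t/w)-1\}$, which proves the first claim. The second follows
from $\|\zeta-\zb\|_2\le\|\zeta^>\|_2$.

(b) Expand
\[
 \|\zeta\|_2^2=\sum_j\langle n_j,A_{>j}n_j\rangle+2\sum_j\langle n_j,A_{>j}N_{j-1}\rangle .
\]
The first sum is evaluated by \eqref{LLN} and \eqref{Riem}. The second is a martingale whose
variance is at most $\CC\sum_j\tr(C_jA_{>j}C_{<j}A_{>j})=O(\xx)$. Part (a) transfers the
result to $\zb$.

(c) The set $\{|a|>1\}$ contributes $O(\tau\xx)$. For $a'=a\Ind(|a|\le1)$ we have
$\|a'\|_2^2=O(\xx)$, so (a) allows us to replace $\zb$ by $\zeta$. With
$r_i=\int\Pi\uv\,a_i'\,dP_i$, it holds $\int a'\zeta=\sum_j\langle n_j,r_{>j}\rangle$. This is
a martingale, and by \eqref{tri} its variance is $O(\xx^{3/2})$.
\end{proof}

\paragraph{Splitting off the feedback.}
For a predictable tilt $D$, define the residual tilt, the residual vector and the cross
term by
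\[
 D^\mu=1+\frac{D-1-\mu\zb}{1+\gamma},\qquad\rho_\mu=\Pi\xiv'-N_n,\qquad
 \Lambda_\mu=\int\zb\,(D-1-\mu\zb).
\]
Since $\mu|\zb|\le\gamma^2$, Lemma~\ref{LPyth} shows that $D^\mu$ is a tilt for every
outcome.

\begin{proposition}\label{Psplit}
Let $\E H(D)=O(\xx)$, and let $e$ be deterministic with $\|e\|\le2$. Then
\begin{gather}
 \|\Pi\xiv'\|^2=\tr A+g(\mu)+2\Lambda_\mu+L(D)+\|\rho_\mu\|^2+o_P(\xx),\label{gain}\\
 H(D^\mu)+J(\mu)+\mu\Lambda_\mu\le H(D)+o_P(\xx),\label{cost}
\end{gather}
and
\begin{equation}\label{resid}
\begin{gathered}
 L(D)=L(D^\mu)+o_P(\xx),\qquad\rho_\mu=\Pi s(D^\mu)+o_P(\sqrt\xx),\\
 \langle e,\xiv'\rangle=\langle e,s(D^\mu)\rangle+o_P(\sqrt\xx).
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
Integrate Lemma~\ref{LPyth} with $b=\mu\zb$ to get
\[
 H(D^\mu)\le H(D)-\mu\Lambda_\mu-\mu^2\|\zb\|_2^2/2+o_1(\xx).
\]
By Lemma~\ref{Lzeta}(b), this is \eqref{cost}. By \eqref{Young}, $\Lambda_\mu=O_P(\xx)$, so
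$H(D^\mu)=O_P(\xx)$. Lemma~\ref{Lnorm}(e) then gives $s(D^\mu)=O_P(\sqrt\xx)$ and
$L(D^\mu)=O_P(\xx)$.

By \eqref{Dcirc}, the expected number of indices with $d_i\ne0$ is $O(\xx/\gamma)$. Hence
\begin{equation}\label{mis}
 \sum_i\|d_i\|=o_1(\xx),\qquad\sum_id_i=\int\uv\,(D-D^\circ)+o_P(\sqrt\xx).
\end{equation}
The second relation holds because the martingale part has second moment
$O(w^2\xx/\gamma)$. It follows that
\[
 \xiv'=\sum_i\eta_i+(1+\gamma)\,s(D^\mu)+\mu\int\uv\,\zb+o_P(\sqrt\xx).
\]
Apply $\Pi$, subtract \eqref{Nid}, and use
$\|\int\Pi\uv(\zeta-\zb)\|\le\sqrt{\lambda_k}\,\|\zeta-\zb\|_2$. This gives the formula for
$\rho_\mu$ in \eqref{resid}. In the direction $e$, the sum $\sum_i\eta_i$ has variance
$O(\lambda_1)=o(\xx)$, and $\int\langle e,\uv\rangle\zb=o_P(\sqrt\xx)$ by
Lemmas~\ref{Lnorm}(c) and~\ref{Lzeta}(c). The same two lemmas give $\int q\zb=o_P(\xx)$.
This proves \eqref{resid}.

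For \eqref{gain} we expand $\|\Pi\xiv'\|^2=\|N_n\|^2+2\langle N_n,\rho_\mu\rangle+\|\rho_\mu\|^2$.
First,
\[
 \|N_n\|^2=\sum_j\|\eta_j\|^2-\sum_j\langle\eta_j,(\Id-\Pi^2)\eta_j\rangle
 +\sum_j\langle\Pi\eta_j,(R_j^2-\Id)\Pi\eta_j\rangle+2\sum_j\langle N_{j-1},n_j\rangle .
\]
The last sum is a martingale with variance $O(\sum_{i<j}\tr(C_iC_j))=O(\xx)$. By \eqref{LLN}
and \eqref{Riem}, the second and third sums equal $\pp-\tr A$ and $g(\mu)$ up to $o_P(\xx)$.
In the first sum,
\[
 \|\eta_j\|^2=\tr B_j+q_j(X_j^\circ)-2\langle\eta_j,m_j\rangle-\|m_j\|^2 .
\]
Since $\sum_j\|m_j\|^2\le w^2\|D^\circ-1\|_2^2=o_1(\xx)$, the last two terms contribute
$o_P(\xx)$. The martingale part of $\sum_jq_j(X_j^\circ)$ has variance at most
$2\|q\|_2^2=O(\xx)$. Its compensator is $L(D^\circ)=L(D)+o_P(\xx)$, by \eqref{Dcirc} and
$|q|\le w^2$. Thus
\[
 \|N_n\|^2=\tr A+g(\mu)+L(D)+o_P(\xx).
\]

It remains to show $\langle N_n,\rho_\mu\rangle=\Lambda_\mu+o_P(\xx)$. By \eqref{Nid},
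$\rho_\mu=\sum_i(r_i+\Pi d_i)$. Here $r_i=\int\Pi\uv f_i\,dP_i$ is predictable,
$f=D^\circ-1-\mu\zeta$, and $\|f\|_2^2=O_P(\xx)$. So
\[
 \langle N_n,\rho_\mu\rangle=\int\zeta f+\sum_i\langle N_{i-1},\Pi d_i\rangle
 +\sum_j\langle n_j,\Pi d_j\rangle+\sum_j\langle n_j,\,r_{\le j}+\Pi d_{<j}\rangle .
\]
The third term is $o_P(\xx)$ by \eqref{mis}. The fourth is a martingale. By \eqref{tri} and
Minkowski's inequality, its predictable variation is at most
\[
 O(\sqrt\xx)\,\|f\|_2^2+\CC\,\Bigl\|\sum_jC_j\Bigr\|\Bigl(\sum_i\|d_i\|\Bigr)^2=o_P(\xx^2).
\]
By Lenglart's inequality this term is $o_P(\xx)$. Next, \eqref{Young} gives
$|\zeta^>|D\le\gamma\{\ell(D)+\ex^{|\zeta^>|/\gamma}-1\}$. Together with \eqref{Dcirc} and
Lemma~\ref{Lzeta}(a), this yields
\[
 \int|\zeta^>|(D+2)=o_1(\xx),\qquad
 \int|\zeta|\,|D-D^\circ|\le\frac{6\tau H(D)}\gamma+\int|\zeta^>|(D+2)=o_1(\xx).
\]
Under the maximal coupling, the $L_1$-norm of the second term is at most
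$\E\int|\zeta|\,|D-D^\circ|=o(\xx)$. The same bounds give
$\int\zeta(D^\circ-1)=\int\zb(D-1)+o_1(\xx)$. Also $\|\zeta\|_2^2=\|\zb\|_2^2+o_1(\xx)$. Hence
$\int\zeta f=\Lambda_\mu+o_P(\xx)$, and \eqref{gain} follows.
\end{proof}

The operator $\Pi'=(\Id-\Pi^2)^{1/2}$ has rank less than $k$, and
$\|v\|^2=\|\Pi v\|^2+\|\Pi'v\|^2$. In both halves of \eqref{goal} we replace the squared
norm by a form $Q_e(v)=\|\Pi v\|^2+\langle e,v\rangle^2$ with a suitable fixed $e$.

\paragraph{The upper bound in \eqref{goal}.}
Let $\P(\|\xiv\|^2>r)>\ex^{-\xx}$. We must show $r\le\pp+\ZZ(\xx)+\CC\eps\xx$. Take an
$\eps$-net of the unit sphere in the range of $\Pi'$, with at most $(3/\eps)^k$ points. To
each of its points $v$ assign $e=\Pi'v/(1-\eps)$; if $\Pi'=0$, take $e=0$. Then
\[
 \|\cdot\|^2\le\max_eQ_e\le(1-\eps)^{-2}\|\cdot\|^2 .
\]
So for one of these $e$ the event $\{Q_e(\xiv)>r\}$ has probability at least
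$\ex^{-(1+\eps)\xx}$. Condition $(X_i)$ on this event, and let $D_i$ be the successive
conditional densities. This predictable tilt satisfies $Q_e(\xiv')>r$ almost surely, and
$\E H(D)\le(1+\eps)\xx$ by the chain rule. By Markov's inequality, $H(D)\le(1+3\eps)\xx$
with probability at least $\eps/2$.

Consider the grid $\mu_l=l\mu_*/K$, $0\le l\le K$. The $\eta_j$ do not depend on $\mu$, and
$\{R_j(\mu)-R_j(\mu')\}^2\le O(1)(\mu-\mu')^2A_{>j}$. Hence
$\E\|\rho_\mu-\rho_{\mu'}\|^2=(\mu-\mu')^2\,O(\xx)$, and the sum of these quantities over
neighbouring grid points is $O(\xx/K)$. We can therefore fix $K=K(\eps)$ so that, with
probability at least $1-\eps/4$, for all $l$
\begin{equation}\label{grid}
 \|\rho_{\mu_{l+1}}-\rho_{\mu_l}\|\le\eps\sqrt\xx,\qquad g(\mu_{l+1})-g(\mu_l)\le\eps\xx .
\end{equation}
So there is an outcome with $Q_e(\xiv')>r$ and $H(D)\le(1+3\eps)\xx$ for which \eqref{grid}
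holds and, at every grid point, the remainders $o_P(\xx)$ and $o_P(\sqrt\xx)$ in
Proposition~\ref{Psplit} are at most $\eps\xx$ and $\eps\sqrt\xx$. Fix such an outcome. At any
grid point with $\mu\Lambda_\mu\ge0$, we get from \eqref{cost}, \eqref{resid} and
Lemma~\ref{Lnorm}(e)
\begin{equation}\label{budget}
 H(D^\mu)+J(\mu)+\mu\Lambda_\mu\le(1+4\eps)\xx,\qquad
 \|s(D^\mu)\|+\|\rho_\mu\|\le\CC\sqrt\xx .
\end{equation}

We claim that some grid point satisfies $\mu\Lambda_\mu\ge0$ and $\Lambda_\mu\le\CC\eps\xx$.
There are three cases.
\begin{itemize}
\item If $\Lambda_0\le0$, take $\mu=0$.
\item If $\Lambda_{\mu_*}>0$, then \eqref{budget} and \eqref{dich} force $\mu_*=1/\eps$.
Then \eqref{budget} gives $\Lambda_{\mu_*}\le2\eps\xx$, and we take $\mu=\mu_*$.
\item Otherwise $\Lambda_{\mu_l}>0\ge\Lambda_{\mu_{l+1}}$ for some $l$. Subtract the identities
\eqref{gain} at these two points. By \eqref{grid} and \eqref{budget},
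\[
 2\Lambda_{\mu_l}\le g(\mu_{l+1})-g(\mu_l)+\|\rho_{\mu_{l+1}}\|^2-\|\rho_{\mu_l}\|^2
 +2\eps\xx\le\CC\eps\xx ,
\]
and we take $\mu=\mu_l$.
\end{itemize}
For this $\mu$, relations \eqref{gain}, \eqref{resid} and \eqref{budget} give
\[
 r<Q_e(\xiv')\le\pp+g(\mu)+L(D^\mu)+Q_e(s(D^\mu))+\CC\eps\xx
 \le\pp+\VV(D^\mu,J(\mu))+\CC\eps\xx .
\]
Lemma~\ref{Lnorm}(e) with $\alpha=1/(1+4\eps)$ shows that
$\VV(D^\mu,J(\mu))\le\ZZ(\xx)+\CC\eps\xx$. This proves the upper bound.

\paragraph{The lower bound in \eqref{goal}.}
By Lemma~\ref{Lnorm}(e) there are a deterministic tilt $F$ and $t\ge0$ with
\[
 H(F)+t\le(1-\eps)\xx,\qquad\VV(F,t)\ge\ZZ(\xx)-\CC\eps\xx .
\]
If $t\le J(\mu_*)$, choose $\mu\le\mu_*$ with $J(\mu)=t$. Otherwise $\mu_*=1/\eps$ by
\eqref{dich}, and we choose $\mu=\mu_*$. In both cases $J(\mu)\le t$, and
$g(\mu)\ge G(t)-2\eps\xx$ by Lemma~\ref{LG}(c).

The function $\zb_i$ is determined by $\FF_{i-1}$. So the formula
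\[
 D_i=1+\frac{F_i-1+\mu\zb_i}{1+\gamma}
\]
defines a predictable tilt recursively. By \eqref{ell} and Lemma~\ref{Lzeta}(c),
$\int\zb(F-1)=o_1(\xx)$. Lemma~\ref{LPyth} with $b=-\mu\zb$ and Lemma~\ref{Lzeta}(b) now give
\begin{equation}\label{EH}
 \E H(D)\le H(F)+J(\mu)+o(\xx)\le(1-\eps)\xx+o(\xx).
\end{equation}
Moreover, $D-1-\mu\zb=(F-1-\gamma\mu\zb)/(1+\gamma)$. Therefore $\Lambda_\mu=o_P(\xx)$ and
$L(D^\mu)=L(F)+o_P(\xx)$. Lemma~\ref{Lnorm}(b) gives $\int\uv\,\zb=O_P(\sqrt\xx)$, so also
$s(D^\mu)=s(F)+o_P(\sqrt\xx)$.

Take $e=\Pi'v$, where $v$ is a unit vector in the direction of $\Pi's(F)$. Then
$Q_e\le\|\cdot\|^2$, with equality at $s(F)$. Proposition~\ref{Psplit} yields
\[
 \|\xiv'\|^2\ge Q_e(\xiv')=\tr A+g(\mu)+L(F)+\|s(F)\|^2+o_P(\xx).
\]
By Lemma~\ref{Lnorm}(d), $\|\xiv'\|^2>\pp+\ZZ(\xx)-\CC\eps\xx$ with probability tending to one.
By \eqref{EH} and \eqref{change}, the same event for $\xiv$ has probability at least
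$\ex^{-(1-\eps+o(1))\xx}>\ex^{-\xx}$. This completes the proof of Theorem~\ref{Tmain}. \qed

\subsection{Proof of Theorem~\ref{TLap} and of the corollaries}

The Gibbs variational principle and Lagrange duality give
$\sigma(\yy)=\sup\{\|s(D)\|\colon H(D)\le\yy\}$. We have $|q|\le w^2$ and
$\|q\|_2^2\le w^2\pp$. So if $H(D)\le\yy$, inequality \eqref{Young} gives
$|L(D)|\le\yy/c+c\,w^2\pp$ for every $c\in(0,w^{-2}]$. Therefore
\[
 |\MM(\yy)-\sigma^2(\yy)|\le2w\sqrt{\pp\yy}+2w^2\yy .
\]
Further, $\|A_i\|\le w^2$ implies
$0\le\psi_0(\mu)-\psi(\mu)\le\mu^2w^2\pp/\{4(1-\mu w^2)\}$ for $\mu w^2<1$. Given $t>0$ and
$\mu_1<1/\lambda_k$, define $\mu$ by $1/\mu=1/\mu_1+w^2+\frac12w\sqrt{\pp/t}$. Since
$\psi(\mu)/\mu$ is nondecreasing, this choice shows that
\[
 G(t)\le G_0(t)\le G(t)+2w\sqrt{\pp t}+2w^2t .
\]
Now Theorem~\ref{TLap} follows from Theorem~\ref{Tmain}.

In Corollary~\ref{Cstd} with $\xx=O(p)$, every small $\eps$ gives $k\le p$. Then $A=\Id_p$ and
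$G_0=\chi_p$. The remainder is negligible because
$\chi_p(\xx)\ge\max\{2\sqrt{p\xx},2\xx\}$, and it remains to let $\eps\to0$. If
$\xx/p\to\infty$, then $A=0$ and $G_0=0$, while $p$ and the remainder are $o(\xx)$.

Corollary~\ref{CBen} follows from Theorem~\ref{TLap} and two classical estimates. The
computation behind \eqref{LM} gives $G_0(t)\le2\vv\sqrt t+2\lambda t$. Bennett's bound
$\phi(ce)\le\lambda w^{-2}(\ex^{cw}-1-cw)$ gives $\sigma\le\beta$. \qed

\section{Quantiles of Bernoulli vector sums}\label{SBern}

Consider $\xiv=\sum_i\Psi_i(Y_i-\theta_i)$, where the $Y_i$ are independent Bernoulli
variables with parameters $\theta_i$ and the $\Psi_i\in\R^p$ are fixed. Condition $(w)$ holds
with $w=\max_i\|\Psi_i\|$. A tilt is now a new vector of parameters $\vartheta$, and
\eqref{Mdef} becomes
\[
 \MM(\yy)=\max\Bigl\{\Bigl\|\sum_i\Psi_i(\vartheta_i-\theta_i)\Bigr\|^2
 +\sum_i(1-2\theta_i)(\vartheta_i-\theta_i)\|\Psi_i\|^2\colon
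 \sum_i\KL(\vartheta_i\|\theta_i)\le\yy\Bigr\}.
\]
With this $\MM$, Theorem~\ref{Tmain} describes the quantiles for every design and all success
probabilities.

We work out the standardized score of a logistic model, for which $B=\Id_p$. Suppose that the
logits satisfy $|\log\{\theta_i/(1-\theta_i)\}|\le b$ for a fixed $b>0$, and put
\[
 \kappa=\frac{\sinh b}b,\qquad
 \xx_c=\frac p2\Bigl(\frac1{\kappa-1}-\log\frac\kappa{\kappa-1}\Bigr).
\]

\begin{theorem}\label{TBern}
Let $B=\Id_p$, $w\to0$ and $\xx\to\infty$. If $\xx\le\xx_c$, then
$z^2(\xx)-p\sim\chi_p(\xx)$. If $\xx_c<\xx=O(p)$, then
\begin{equation}\label{lin}
 z^2(\xx)-p\le(1+o(1))\Bigl\{\frac p{\kappa-1}+2\kappa(\xx-\xx_c)\Bigr\},
\end{equation}
and there are designs for which \eqref{lin} is an asymptotic equality.
\end{theorem}

Thus chi-squared quantiles are correct for all such designs up to
$\|\xiv\|^2=p\kappa/(\kappa-1)$, and this threshold is the best possible. In the extremal
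design the optimal $\yy=(\xx-\xx_c)_+$ leaves zero continuously. For comparison, if
$w^2\asymp p/n$, the Gaussian zone of \cite{Sp1} ends at $\xx\lesssim n/p$. This is of smaller
order than $\xx_c$ once $p^2\gg n$.

\begin{proof}
The inequality of Kearns and Saul \cite{KS} states that
\[
 \log\E\,\ex^{t(Y_i-\theta_i)}\le\frac{(1-2\theta_i)\,t^2}{4\log\{(1-\theta_i)/\theta_i\}}
 =\frac{\sinh b_i}{b_i}\cdot\frac{\theta_i(1-\theta_i)\,t^2}2,
\]
where $b_i$ is the logit of $\theta_i$. Hence $\phi(u)\le\kappa\|u\|^2/2$ and
$\sigma^2(\yy)\le2\kappa\yy$. In the notation of \eqref{chi}, the concave function $\chi_p$ has
slope $2(1+a)/a$. This slope equals $2\kappa$ at $t=\xx_c$, where
$\chi_p(\xx_c)=p/(\kappa-1)$. So $\chi_p(\xx-\yy)+2\kappa\yy$ is maximal at
$\yy=(\xx-\xx_c)_+$, and Corollary~\ref{Cstd} gives the first two claims.

For the last claim take $\theta_i=\theta=1/(1+\ex^b)$ and $p$ blocks of $N$ observations, with
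$1\ll N\ll p$. In block $j$ let $\Psi_i=e_j/\sqrt{N\theta(1-\theta)}$. Replacing $\theta$ by
$1-\theta$ in one block costs the entropy $N(1-2\theta)b$. It increases $\|s\|^2$ by
$N(1-2\theta)^2/\{\theta(1-\theta)\}$, which is $2\kappa$ times the cost. Hence
$\sigma^2(\yy)\ge2\kappa\yy-O(N)$ for $\yy=O(p)$, and Corollary~\ref{Cstd} gives equality.
\end{proof}

\section{Sums of i.i.d.\ vectors}\label{Siid}

Let $\xiv=n^{-1/2}\sum_iZ_i$, where the $Z_i$ are i.i.d.\ with a centered law $P$ and
$\|Z_i\|\le R$. By convexity of the entropy, all summands may be tilted in the same way, so
\begin{equation}\label{Miid}
 \MM(\yy)=\sup\bigl\{n\|\E_QZ\|^2+\E_Q\|Z\|^2-\pp\colon n\KL(Q\|P)\le\yy\bigr\}.
\end{equation}

\begin{theorem}\label{Tiid}
Let $\ZZ_n(\xx)=\sup_{0\le\yy\le\xx}\{G_0(\xx-\yy)+\MM(\yy)\}$. For $\xx\ge\CC_\eps$,
\[
 \bigl|z^2(\xx)-\pp-\ZZ_n(\xx)\bigr|\le(\CC\eps+n^{-1})\,\ZZ_n(\xx)+\CC_\eps R^2\xx/n .
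\]
\end{theorem}

\begin{proof}
Here $A_i=A/n$, so $c_m=(1-n^{1-m})\tr A^m$ in \eqref{series}. Thus
$(1-n^{-1})G_0\le G\le G_0$, and Theorem~\ref{Tmain} applies with $w^2=R^2/n$.
\end{proof}

\subsection{Frobenius loss}

Let $Y_1,\dots,Y_n$ be i.i.d.\ vectors with $\|Y_i\|^2\le r$. Put $\Sigma=\E Y_1Y_1^\top$ and
$\widehat\Sigma=n^{-1}\sum_iY_iY_i^\top$. The matrices $Z_i=Y_iY_i^\top-\Sigma$ satisfy
$\|Z_i\|_{\Fr}^2\le2r^2$. So Theorem~\ref{Tiid} gives the upper quantiles of
$n\|\widehat\Sigma-\Sigma\|_{\Fr}^2$ with the remainder $\CC_\eps r^2\xx/n$. No condition links
$n$ to the effective dimension, and no moment equivalence is required. Unbounded
observations, such as the Gaussian ones in \cite{Sp1}, are not covered.

\subsection{Pearson's statistic}\label{SPear}

Drop $n$ observations independently into $p$ equally likely cells. Let $N_j$ be the counts
and $\nu=n/p$. The vector $\xiv$ with entries $(N_j-\nu)/\sqrt\nu$ is an i.i.d.\ sum,
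$\|\xiv\|^2$ is Pearson's statistic, and $\pp=p-1$. Moderate and large deviations of this
statistic are a classical topic; see \cite{Ka}. Put $\beta^2(\yy)=\nu\{h^{-1}(\yy/\nu)\}^2$.

\begin{theorem}\label{TPear}
Let $p\to\infty$, $\xx\to\infty$ and $\xx=o(\min\{n,n^2/p\})$. Then
\begin{equation}\label{Pear}
 z^2(\xx)-\pp\ \sim\ \max_{0\le\yy\le\xx}\bigl\{\chi_p(\xx-\yy)+\beta^2(\yy)\bigr\}.
\end{equation}
In particular, let $\sqrt p\,\log p\ll n\ll p^2$ and define
\[
 \xx_c=\Bigl(\frac{3n\log^2(p^2/n)}{16\sqrt p}\Bigr)^{2/3}.
\]
Then for $\xx=t\,\xx_c$ with a fixed $t>0$,
\begin{equation}\label{first}
 \frac{z^2(\xx)-\pp}{2\sqrt{p\xx}}\ \to\
 \max_{0\le\alpha\le1}\Bigl\{\sqrt{1-\alpha}+\frac{27}{32}\,t^{3/2}\alpha^2\Bigr\}.
\end{equation}
The limit equals one for $t\le1$ and exceeds one for $t>1$. At $t=1$ the maximizer jumps
from $\alpha=0$ to $\alpha=8/9$.
\end{theorem}

This transition is of first order. Just above $\xx_c$, the optimal strategy spends eight
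ninths of the entropy on a single cell, and this cell supplies two thirds of the deviation.
The result includes the sparse case $n\ll p$. For $p\ll n\ll p^2$, it shows that the bound of
Corollary~\ref{CBen} is asymptotically attained on both sides of the transition.

\begin{proof}
The summands have constant norm, with $w^2\le1/\nu$, and $B$ is a projector of rank $p-1$.
Write the tilted cell probabilities as $(1+u_j)/p$. Then \eqref{Miid} reads
\[
 \MM(\yy)=\max\Bigl\{\nu\sum_ju_j^2\colon\nu\sum_jh(u_j)\le\yy,\ \sum_ju_j=0\Bigr\}.
\]
We have $h(u)\ge h(|u|)$, and $r\mapsto h(\sqrt r)$ is concave with slope $1/2$ at zero. Hence
$\MM\le\beta^2$, and $\beta^2$ is convex with slope at least $2$. Conversely, take $u_1=u$ and
$u_j=-u/(p-1)$ for $j>1$. The entropy is at most $\nu\{h(u)+u^2/(p-1)\}$, which is
$(1+o(1))\,\nu h(u)$ for $u=o(p)$. So $\MM\sim\beta^2$ uniformly in $\yy\le\xx=o(n)$.

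If $k\le p-1$, then $G_0=\chi_{p-1}\sim\chi_p$. If $k\ge p$, then $G_0=0$. In that case the
right-hand side of \eqref{Pear} lies between $\beta^2(\xx)$ and
$\beta^2(\xx)+2\sqrt{p\xx}\le(1+2\eps)\beta^2(\xx)$. The remainder in Theorem~\ref{Tiid} is
$\CC_\eps\xx/\nu=o(\sqrt{p\xx})$. Letting $\eps\to0$ proves \eqref{Pear}.

In the stated range of $n$ we have $\max\{1,\nu\}\ll\xx_c\ll\min\{p,n,n^2/p\}$ and
$\log(\xx_c/\nu)\sim\frac13\log(p^2/n)$. Also $h^{-1}(y)\sim y/\log y$ as $y\to\infty$. Hence,
uniformly in $\alpha\in[0,1]$,
\[
 \frac{\chi_p((1-\alpha)\xx)}{2\sqrt{p\xx}}\to\sqrt{1-\alpha},\qquad
 \frac{\beta^2(\alpha\xx)}{2\sqrt{p\xx}}\to\frac{27}{32}\,t^{3/2}\alpha^2 .
\]
This gives \eqref{first}. With $r=\sqrt{1-\alpha}$,
\[
 \frac{1-\sqrt{1-\alpha}}{\alpha^2}=\frac1{(1-r)(1+r)^2}.
\]
The minimum of this expression is $27/32$, attained only at $r=1/3$, that is, at
$\alpha=8/9$. The remaining claims follow.
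\end{proof}

\appendix

\section{Properties of the Gaussian term}\label{AG}

Put $c_m=\tr A^m-\sum_i\tr A_i^m$. These numbers are nonnegative by McCarthy's inequality
$\tr(U+V)^m\ge\tr U^m+\tr V^m$ for $U,V\ge0$ \cite{Mc}. For $0\le\mu<1/\lambda_k$,
\begin{equation}\label{series}
 \psi(\mu)=\sum_{m\ge2}\frac{\mu^mc_m}{2m},\qquad g(\mu)=\sum_{m\ge2}\mu^{m-1}c_m,\qquad
 J(\mu)=\sum_{m\ge2}\frac{m-1}{2m}\,\mu^mc_m ,
\end{equation}
where $g=2\psi'$ and $J=\mu\psi'-\psi$. Recall that
$\tilde c_m=m\sum_j\tr(A_{>j}^{m-1}A_j)$.

\begin{lemma}\label{LG}
\begin{enumerate}
\item[(a)] $c_m\le m^2(\lambda_k+w^2)^{m-2}c_2$. Also $\tilde c_2=c_2$, and
$|c_m-\tilde c_m|\le m^3w^2(\lambda_k+w^2)^{m-3}c_2$ for $m\ge3$.
\item[(b)] If $w^2\le\lambda_k/4$, then $c_m\ge k\lambda_k^m/2$ for all $m\ge2$.
\item[(c)] $G$ is concave and nondecreasing, $G(0)=0$, and
$G(t)\ge\max\{2\sqrt{c_2t},\,2\lambda_kt\}$. Moreover, $G(J(\mu))=g(\mu)$, and
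$G(t)\le g(\mu)+2\{t-J(\mu)\}/\mu$ for $\mu>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $U=A_{>j}$ and $V=A_j$. By telescoping, $c_m$ is the sum over $j$ of the traces of all
words of length $m$ in $U,V$ which contain both letters. The words with exactly one $V$ give
$\tilde c_m$. Consider a word with $l$ letters $V$, and write each letter as the square of its
root. Read cyclically, the word contains disjoint factors $U^{1/2}V^{1/2}$ and
$V^{1/2}U^{1/2}$. Bound these two in Frobenius norm and the other factors in operator norm.
The trace is then at most $\lambda_k^{m-l-1}w^{2(l-1)}\tr(UV)$ in absolute value. Now sum, using
$\sum_j\tr(A_{>j}A_j)=c_2/2$, $\binom ml\le m^2\binom{m-2}{l-1}$ for $1\le l<m$, and
$\binom ml\le m^3\binom{m-3}{l-2}$ for $2\le l<m$.

(b) Let $E$ project onto the $k$ leading eigenvectors of $B$, and let
$\hat A_i=(\Id-E)A_i(\Id-E)$. This matrix has the same nonzero spectrum as
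$A_i-A_i^{1/2}EA_i^{1/2}$. Convexity of the trace of the $m$th power gives
$\tr A_i^m\le\tr\hat A_i^m+m\,w^{2(m-1)}\tr(EA_i)$. By McCarthy's inequality,
$\sum_i\tr\hat A_i^m\le\tr A^m-k\lambda_k^m$. Therefore
$c_m\ge k\lambda_k^m(1-m\,4^{1-m})\ge k\lambda_k^m/2$.

(c) $G$ is an infimum of increasing affine functions of $t$. The lower bounds follow from
$\psi(\mu)\ge\mu^2c_2/4$ and $1/\mu>\lambda_k$. The last inequality is the value of
\eqref{Gdef} at the given $\mu$. It is an equality at $t=J(\mu)$, because convexity gives
$\psi(\mu')\ge\mu'\psi'(\mu)-J(\mu)$ for all $\mu'$.
\end{proof}

\section{Entropy inequalities}\label{AE}

For $t\ge0$ and $a\in\R$, the function $\ell(t)=t\log t-t+1$ satisfies
\begin{gather}
 \tfrac13\min\{(t-1)^2,|t-1|\}\le\ell(t)\le(t-1)^2,\label{ell}\\
 a(t-1)\le\ell(t)+\ex^a-1-a .\label{Young}
\end{gather}
For $|a|\le1$, the right-hand side of \eqref{Young} is at most $\ell(t)+a^2$.

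Let $X'=(X_i')$ be generated by a predictable tilt $D$. By the chain rule and convexity, the
relative entropy of the law of $X'$ with respect to that of $X=(X_i)$ is at most $\E H(D)$.
The data processing inequality then gives, for any Borel set $\Omega$,
\begin{equation}\label{change}
 \log\frac1{\P(X\in\Omega)}\le\frac{\E H(D)+\log2}{\P(X'\in\Omega)} .
\end{equation}

The last lemma says that a uniformly small perturbation acts on the entropy as if $\ell$ were
quadratic, however large the perturbed density is.

\begin{lemma}\label{LPyth}
Let $0<\gamma\le1/4$, $t\ge0$ and $|b|\le\gamma^2$. Then $t'=1+(t-1-b)/(1+\gamma)$ is
nonnegative, and
\[
 \ell(t')\le\ell(t)-b(t-1)+b^2/2+\CC\gamma\{\ell(t)+b^2\}.
\]
\end{lemma}

\begin{proof}
Let $|t-1|\le\gamma$. Then $|t'-1|\le\gamma$ as well, and $\ell(1+u)=\{1+O(\gamma)\}u^2/2$ for
$|u|\le\gamma$. Expanding $(t-1-b)^2$ gives the claim.

Let $|t-1|>\gamma$. Then $|b|\le\gamma|t-1|$, so $t'$ lies between $1$ and $t$, and
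$\ell(t')\le\ell(t)$. By \eqref{ell}, $|b(t-1)|\le3\gamma\,\ell(t)$, and the claim follows.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Au} F.~Augeri. Nonlinear large deviation bounds with applications to Wigner matrices
and sparse Erd\H{o}s--R\'enyi graphs. \emph{Ann. Probab.} 48 (2020).
\bibitem{CD} S.~Chatterjee and A.~Dembo. Nonlinear large deviations. \emph{Adv. Math.} 299
(2016).
\bibitem{CDG} N.~Cook, R.~Ducatez and A.~Guionnet. Full large deviation principles for the
largest eigenvalue of sub-Gaussian Wigner matrices. Preprint, 2023.
\bibitem{DE} P.~Dupuis and R.~S.~Ellis. \emph{A Weak Convergence Approach to the Theory of
Large Deviations}. Wiley, 1997.
\bibitem{El} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities
and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28 (2018).
\bibitem{FK} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations.
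arXiv:2205.13307.
\bibitem{GLZ} E.~Gin\'e, R.~Lata{\l}a and J.~Zinn. Exponential and moment inequalities for
U-statistics. In \emph{High Dimensional Probability II}, 2000. arXiv:math/0003228.
\bibitem{HWZ} Y.~He, K.~Wang and Y.~Zhu. Sparse Hanson--Wright inequalities with
applications. arXiv:2410.15652.
\bibitem{HKZ} D.~Hsu, S.~Kakade and T.~Zhang. A tail inequality for quadratic forms of
subgaussian random vectors. \emph{Electron. Commun. Probab.} 17 (2012).
\bibitem{Ja} D.~Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales.
arXiv:2608.15874.
\bibitem{Ka} W.~C.~M.~Kallenberg. On moderate and large deviations in multinomial
distributions. \emph{Ann. Statist.} 13 (1985).
\bibitem{KS} M.~Kearns and L.~Saul. Large deviation methods for approximate probabilistic
inference. In \emph{Proc. Uncertainty in Artificial Intelligence}, 1998.
\bibitem{La} R.~Lata{\l}a. Tail and moment estimates for some types of chaos.
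\emph{Studia Math.} 135 (1999).
\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model
selection. \emph{Ann. Statist.} 28 (2000).
\bibitem{Ma} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to
prove measure concentration. \emph{Ann. Probab.} 24 (1996).
\bibitem{Mc} C.~A.~McCarthy. $c_p$. \emph{Israel J. Math.} 5 (1967).
\bibitem{Me} R.~Meller. Moment estimates for chaoses with regular moment growth.
arXiv:2610.05829.
\bibitem{Na} A.~V.~Nagaev. Integral limit theorems taking large deviations into account when
Cram\'er's condition does not hold. I. \emph{Theory Probab. Appl.} 14 (1969).
\bibitem{PNS} N.~Puchkin, F.~Noskov and V.~Spokoiny. Sharper dimension-free bounds on the
Frobenius distance between sample covariance and its expectation. arXiv:2308.14739.
\bibitem{Sk} M.~Sk\'orski. A sharp Hanson--Wright inequality by diagonal tilting.
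arXiv:2612.51047.
\bibitem{Sp1} V.~Spokoiny. Deviation bounds for the norm of a random vector under exponential
moment conditions with applications. arXiv:2309.02302.
\bibitem{Sp2} V.~Spokoiny. Concentration of a high dimensional sub-gaussian vector.
arXiv:2305.07885.
\bibitem{Zh} M.~Zhilova. Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195.
\end{thebibliography}

\end{document}
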